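\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumpone}{Assumption (A1)}
\newtheorem*{assumptwo}{Assumption (A2)}
\newtheorem*{assumpgen}{Assumption (G)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{src}}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
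\newcommand{\uf}{\overline{f}}
\newcommand{\lf}{\underline{f}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\theenumi}{\roman{enumi}}

\title[Stiffness versus convergence rate on near-geodesic sets]{Stiffness Versus Convergence Rate for A Semi-Lagrangian Scheme Restricted to Near-Geodesic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a monotone semi-Lagrangian scheme for the minimum time problem in dimension $d\geq2$, with mesh step $h$ and a bounded stencil, when the state is constrained to the set of points of $\delta$-optimal trajectories. The complexity bound of the multi-level fast-marching method depends on the stiffness $\beta$, such that this set has width $O(\delta^\beta)$, and on the order $\gamma\leq1$ that the scheme has both without constraint and with this constraint for $\delta\approx h^\gamma$. For $\beta=\gamma=1$, it is the bound of a one-dimensional problem.

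We assume that the optimal trajectory is unique and that, on a set of times of positive measure, its velocity avoids the hyperplanes spanned by the stencil. We first show that $\gamma(3\beta-1)\leq1$ for every Lipschitz speed, and that for $\beta=1$ the error is at least of order $h/\delta$ when $h\leq\delta\leq c\sqrt h$. For near-geodesic sets, this gives a negative answer to a question of Akian and Liu. Then, we show that $\beta\gamma\leq1/2$ under semiconcavity assumptions on the data. We construct examples showing that both inequalities are sharp, up to logarithmic factors. Hence, over these problems, the infimum of the exponent in the complexity bound is $(d+2)/3$ for Lipschitz speeds, and $(d+1)/2$ for semiconcave data.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Context}
We are interested in the minimum time needed to travel from a source set to a target set in $\R^d$. The minimum time function solves an eikonal equation, which is commonly discretized by a semi-Lagrangian scheme \cite{BF90,FF14}. When the scheme is monotone, it is the dynamic programming equation of a controlled Markov chain \cite{KD01}. When it is also causal, it can be solved in one pass by the fast-marching method \cite{Tsi95,Set96}. Solvers of quasi-linear complexity for non-causal schemes have been developed recently \cite{MM26}. On a fixed domain, error bounds of order $1/2$ in the mesh step $h$ can be found in \cite{SMK16,Mir19}; see also \cite{BC26} for $L^p$ estimates for related schemes.

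A full grid has about $h^{-d}$ nodes, most of which are far from the optimal trajectory. It is therefore natural to keep only the nodes of the $\delta$-geodesic set, that is, the set of points of $\delta$-optimal trajectories. Clawson, Chacon and Vladimirsky \cite{CCV14} introduced restrictions of this kind, and used the Markov chain to study their convergence. Akian, Gaubert and Liu \cite{AGL23} built a multi-level fast-marching method, in which a coarse grid provides the restriction for the next finer one. Their analysis involves two exponents in $(0,1]$. The \emph{stiffness} $\beta$ expresses that the $\delta$-geodesic set lies within distance $O(\delta^\beta)$ of the optimal trajectories. The \emph{order} $\gamma$ expresses that the error is $O(h^\gamma)$, and remains so after restriction to the $\delta$-geodesic set with $\delta$ of order $h^\gamma$. The complexity bound for an accuracy $\varepsilon$ is then $\widetilde O(\varepsilon^{-\theta})$, where
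\begin{equation}\label{theta}
\theta(\beta,\gamma)=\frac{1+(d-1)(1-\beta\gamma)}{\gamma}=\frac d\gamma-(d-1)\beta\ .
\end{equation}
This is the exponent of the number of nodes in a tube of radius $\varepsilon^\beta$, for $h=\varepsilon^{1/\gamma}$. The values $\beta=1/2$, $\gamma=1$ of typical smooth problems give $\theta=(d+1)/2$. The values $\beta=\gamma=1$ give $\theta=1$, in every dimension.

The uniformity of the error under restriction is an assumption in \cite{AGL23}, where it is left as an open question. Akian and Liu \cite{AL24} took up this question, and one of their stated aims was to find conditions under which the order $1$ required by the best complexity bound holds. Under semiconcavity and semiconvexity assumptions, they state an error bound $(C_1+C_2/\delta)h$ at points whose $2\delta$-geodesic set is inside the constraint \cite[Theorem~5.4]{AL24}. This only gives $\gamma=1/2$. Their paper ends with the problem of removing the dependence on $\delta$, in order to apply the bound to geodesic sets \cite[Remark~5.7]{AL24}.

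\subsection{Contribution}
We show that $\beta$ and $\gamma$ are not independent, and we determine which pairs are possible, up to the boundary of the region that they fill. We consider the fully discrete scheme of \cite{AL24}, with any monotone interpolation of bounded stencil which is exact on affine functions. We assume that the optimal trajectory is unique, and that it is generic with respect to the grid: on a set of times of positive measure, its velocity avoids the finitely many hyperplanes spanned by the stencil.

Our first result, Theorem~\ref{th-lip}, holds for every positive Lipschitz speed, with no convexity assumption and no smoothness of the trajectory. If the constraint set and the $\delta$-geodesic set are within distance $w\geq h$ of the trajectory, then the error at the starting point is at least
\[
c\,\frac{h\delta}{w^2}-Cw\ .
\]
So, for \emph{every} such problem of stiffness $1$, the error on the $\delta$-geodesic set is at least $ch/\delta$ when $h\leq\delta\leq c\sqrt h$. Some of these problems satisfy the assumptions of \cite{AL24} on the speed and on the target. Thus the factor $1/\delta$ cannot be removed for geodesic sets, and the case $\beta=\gamma=1$ does not occur. More generally, we get $\gamma(3\beta-1)\leq1$. The reason is that interpolation makes the Markov chain diffuse across the trajectory. In a thin set the chain must be steered back, and stiffness makes steering expensive.

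Then, we assume that the inverse of the speed is semiconcave and that the target satisfies an interior ball condition. We deduce from Theorem~\ref{th-sc} the stronger inequality $\beta\gamma\leq1/2$. In this class, no stiffness brings the exponent \eqref{theta} below its value for smooth problems.

Finally, we show in Theorems~\ref{th-ex-lip} and~\ref{th-ex-sc} that both inequalities are sharp up to logarithmic factors, for $\beta\in[2/3,1]$ and $\beta\in[1/2,1]$ respectively. For a unique and generic optimal trajectory, the situation is therefore as follows.
\begin{center}
\medskip
\begin{tabular}{lccc}
\toprule
Data & Sharp constraint & Infimum of $\theta$ & Approached at $(\beta,\gamma)$\\
\midrule
Lipschitz & $\gamma(3\beta-1)\leq1$ & $(d+2)/3$ & $(2/3,1)$\\
Semiconcave & $\beta\gamma\leq1/2$ & $(d+1)/2$ & $(1/2,1)$\\
\bottomrule
\end{tabular}
\medskip
\end{center}
In particular, the exponent $(d+1)/2$ can be improved, but only by giving up semiconcavity. We are not aware of an earlier inequality relating $\beta$ and $\gamma$, nor of a generic example with $\theta<(d+1)/2$. These results concern the error of the scheme and the exponent \eqref{theta}. They are not lower bounds for arbitrary algorithms. No error estimate of \cite{AL24,AGL23} is used in the proofs.

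Section~\ref{sec-pre} contains the definitions and a comparison lemma. In Section~\ref{sec-lip}, we treat Lipschitz speeds, by building a barrier from a family of approximate costates. In Section~\ref{sec-sc}, we treat semiconcave data, by turning the Markov chain into near-optimal trajectories. The examples are in Section~\ref{sec-ex}.

\section{Preliminaries}\label{sec-pre}
Throughout, $d\geq2$ and $S_1$ is the Euclidean unit sphere of $\R^d$. The letters $c,C$ denote positive constants which depend on the control problem and on the stencil. They do not depend on $h$, $\delta$, $w$ or the state constraint.

\subsection{The Minimum Time Problem and Its Near-Geodesic Sets}
We consider the dynamics $\dot x=f(x,\alpha)\alpha$, with control $\alpha\in S_1$, a source $\Ks$ and a target $\K$.

\begin{assumpone}
The speed $f$ is Lipschitz continuous on $\R^d\times S_1$, and $0<\lf\leq f\leq\uf<\infty$. The sets $\Ks$ and $\K$ are nonempty, compact and disjoint.
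\end{assumpone}

We set $\ell=1/f$. Let $B(x)$ be the convex hull of $\{f(x,\alpha)\alpha\mid\alpha\in S_1\}$. Its gauge and its support function are
\begin{gather}
N(x,u)=\min\Big\{\sum_i\mu_i\ell(x,\alpha_i)\ \Big|\ u=\sum_i\mu_i\alpha_i,\ \mu_i\geq0,\ \alpha_i\in S_1\Big\}\ ,\label{gauge}\\
H(x,p)=\max_{b\in B(x)}p\cdot b\ .\notag
\end{gather}
They are comparable to $|u|$ and $|p|$, convex in the second variable, and Lipschitz in $x$ with constants $C|u|$ and $C|p|$. We have $H(x,p)\leq1$ if and only if $p\cdot\alpha\leq\ell(x,\alpha)$ for all $\alpha$.

The \emph{cost} of a Lipschitz curve $x(\cdot)$ is $\int N(x,\dot x)$. By the relaxation theorem \cite{AC84}, the infimum of the travel times between two points is the minimal cost of a curve joining them. Let $T(x)$ be the minimum time from $x$ to $\K$, let $\Ts(x)$ be the minimum time from $\Ks$ to $x$, and let $T^*=\min_{\Ks}T$. Both functions are Lipschitz. The value function is $v=1-e^{-T}$. The $\delta$-\emph{geodesic set} is
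\[
\G_\delta=\{x\mid F(x)\leq\delta\}\ ,\qquad F=\Ts+T-T^*\geq0\ .
\]
It is the union of the curves from $\Ks$ to $\K$ of cost at most $T^*+\delta$. In \cite{AGL23,AL24} the excess is measured on $v$ instead of $T$, which changes a small $\delta$ by a bounded factor.

We fix a curve of minimal cost $y:[0,T^*]\to\R^d$ from $\Ks$ to $\K$, with $N(y,\dot y)=1$ a.e., and call it the optimal trajectory. So $T(y(t))=T^*-t$. Let $\Gamma$ be its image, and let
\[
\Tu_w=\{x\mid\dist(x,\Gamma)\leq w\}\ .
\]
Since $F$ is Lipschitz and vanishes on $\Gamma$, we have $\Tu_{c\delta}\subset\G_\delta$. Hence
\begin{equation}\label{delta-w}
\G_\delta\subset\Tu_w\quad\Longrightarrow\quad\delta\leq Cw\ .
\end{equation}

\begin{definition}
The problem has \emph{stiffness} $\beta\in(0,1]$ if $\G_\delta\subset\Tu_{C\delta^\beta}$ for some $C$ and all small $\delta$. In particular, the optimal trajectory is then unique.
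\end{definition}

\subsection{The Semi-Lagrangian Scheme Under A State Constraint}
Let $X^h=h\mathbb Z^d$, with $0<h\leq\lf/2$. Fix a finite set $\St\subset\mathbb Z^d$, the stencil, and let $R=\max_{s\in\St}|s|$. For $x\in X^h$ and $\alpha\in S_1$, the value of a function $W$ at $x+h\alpha$ is interpolated by
\begin{equation}\label{interp}
\Ic_\alpha[W](x)=\sum_{s\in\St}\lambda_s(x,\alpha)W(x+hs)\ ,\qquad\lambda_s\geq0\ ,\quad\sum_s\lambda_s=1\ ,\quad\sum_s\lambda_ss=\alpha\ .
\end{equation}
The weights may depend on $h$, $x$ and $\alpha$ in any way. This covers the interpolations of \cite[Section~4.1]{AL24} with a bounded stencil, and also multilinear interpolation. For any set $\Oc\subset\R^d$, let $X^h_\Oc=X^h\cap(\Oc\setminus\K)$. The scheme is
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
&z^h_\Oc(x)=\inf_{\alpha\in S_1}\big\{(1-h\ell(x,\alpha))\,\Ic_\alpha[z^h_\Oc](x)+h\ell(x,\alpha)\big\}\ ,&&x\in X^h_\Oc\ ,\\
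&z^h_\Oc(x)=1\ ,&&x\in X^h\setminus(\Oc\cup\K)\ ,\\
&z^h_\Oc(x)=0\ ,&&x\in X^h\cap\K\ .
\end{aligned}\right.
\end{equation}
The right-hand side is a monotone contraction in the sup norm. So there is a unique bounded solution, with values in $[0,1]$, and bounded sub- and supersolutions can be compared with it. We write $z^h$ for $z^h_{\R^d}$, and $\|\cdot\|_\infty$ for the sup norm on $X^h$. Note that $z^h\leq z^h_\Oc$.

The next definition is the hypothesis of \cite{AGL23}, in the form given in \cite[Remark~5.7]{AL24}.

\begin{definition}\label{def-order}
The scheme has \emph{restricted order} $\gamma\in(0,1]$ if there is $A>0$ such that, for all small $h$ and all $\delta\in[Ah^\gamma,1/A]$,
\[
\|z^h-v\|_\infty\leq Ah^\gamma\qquad\text{and}\qquad|z^h_{\G_\delta}-v|\leq Ah^\gamma\ \text{ on }X^h\cap\G_{\delta/2}\ .
\]
\end{definition}
The property is preserved when $A$ increases. So we may assume that $\G_{\delta/2}\supset\Tu_{\sqrt dh}$. Our lower bounds only use the value $\delta=Ah^\gamma$.

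We shall write barriers in the time variable. Set $\overline X{}^h_\Oc=X^h_\Oc+h(\St\cup\{0\})$, and
\[
\Res_W(x,\alpha)=\ell(x,\alpha)+h^{-1}\big(\Ic_\alpha[W](x)-W(x)\big)\ .
\]

\begin{lemma}\label{lem-comp}
Let $\varepsilon,L\geq0$, and let $W:\overline X{}^h_\Oc\to[-L,\infty)$ satisfy $|W(x+hs)-W(x)|\leq Lh$ for $x\in X^h_\Oc$, $s\in\St$. The following holds on $X^h_\Oc$, with $C$ depending also on $L$.
\begin{enumerate}
\item If $\Res_W\geq-\varepsilon$ on $X^h_\Oc\times S_1$, and $W\leq\varepsilon$ on $\overline X{}^h_\Oc\cap\K$, then $z^h_\Oc\geq1-e^{-W}-C(\varepsilon+h)$.
\item Suppose that $W\geq0$. Let $\Phi\geq0$ be a bounded function on $\overline X{}^h_\Oc$, with $\Phi\geq1$ outside $\Oc\cup\K$. Suppose that each $x\in X^h_\Oc$ has a control $\alpha$ such that $\Res_W(x,\alpha)\leq\varepsilon$ and $\Ic_\alpha[\Phi](x)\leq\Phi(x)+h^2$. Then $z^h_\Oc\leq1-e^{-W}+\Phi+C(\varepsilon+h)$.
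\end{enumerate}
\end{lemma}
\begin{proof}
The function $u=1-z^h_\Oc$ solves $u=\sup_\alpha(1-h\ell)\Ic_\alpha[u]$ on $X^h_\Oc$. It equals $1$ on $\K$ and $0$ outside $\Oc\cup\K$. By Taylor's formula,
\[
(1-h\ell)\,\Ic_\alpha[e^{-W}]=e^{-W}\big(1-h\Res_W+O(h^2)\big)\ .
\]
Moreover $(1-h\ell)k\leq k-hk/\uf$ for a constant $k\geq0$. So, for $C$ large, $e^{-W}+C(\varepsilon+h)$ is a supersolution of the equation of $u$ in case (i), and $e^{-W}-\Phi-C(\varepsilon+h)$ is a subsolution in case (ii). The boundary inequalities hold in both cases.
\end{proof}

\subsection{Generic Directions}
A vector is \emph{generic} if it belongs to no proper linear subspace spanned by elements of $\St$. The generic vectors form the complement of a finite union of hyperplanes.

\begin{assumpgen}
The set of times $t$ at which $\dot y(t)$ is generic has positive measure.
\end{assumpgen}

The following lemma expresses that a path of the grid cannot advance in a generic direction without moving in every other direction.

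\begin{lemma}\label{lem-stencil}
Let $\bar b$ be generic. There are $c_0,C_0>0$ such that, for every $n\in S_1$, some vector $m$ satisfies $m\cdot\bar b=1$, $|m|\leq C_0$, and
\begin{equation}\label{stencil1}
s\in\St\ ,\quad m\cdot s\neq0\quad\Longrightarrow\quad|n\cdot s|\geq c_0\ .
\end{equation}
In particular,
\begin{equation}\label{stencil2}
(n\cdot s)^2\geq c\;m\cdot s\qquad\text{for all }s\in\St\ .
\end{equation}
\end{lemma}
\begin{proof}
By compactness there is $c_0>0$ such that $\max_i|n\cdot s_i|\geq c_0$ for all $n\in S_1$ and all bases $(s_i)$ of $\R^d$ contained in $\St$. So $\{s\in\St\mid|n\cdot s|<c_0\}$ spans a proper subspace. There are finitely many such subspaces, and none contains $\bar b$. For each of them, fix a vector $m$ orthogonal to it with $m\cdot\bar b=1$.
\end{proof}

\section{A Lower Bound for Lipschitz Speeds, Application to The Multi-Level Complexity Bound}\label{sec-lip}

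In this section, we first show that a thin geodesic set forces the existence of a second, approximate, costate along the optimal trajectory. Each costate defines an almost affine function on a tube. A strictly concave combination of these functions then detects the numerical diffusion. Assumption (A1) is in force.

\subsection{Costates Along The Optimal Trajectory}
The first lemma is a form of the nonsmooth maximum principle \cite{Cla83}. We include a short proof.

\begin{lemma}\label{lem-costate}
There is a Lipschitz map $p:[0,T^*]\to\R^d$ such that $H(y(t),p(t))=1$ for all $t$, and $p\cdot\dot y=1$ a.e.
\end{lemma}
\begin{proof}
For $a\in L^2([0,T^*];\R^d)$, set $u(t)=\int_0^ta$ and
\[
\mathcal J(a)=\int_0^{T^*}\big(N(y,\dot y+a)+C|u|\big)\,dt+C|u(T^*)|\ .
\]
If $C$ is large and $|a|\leq1$, then $\mathcal J(a)$ bounds the cost of the curve $y+u$ followed by a segment to $y(T^*)$. So $\mathcal J(a)\geq T^*=\mathcal J(0)$. As $\mathcal J$ is convex and continuous, this extends to all bounded $a$, then to all $a$. By the sum rule for subdifferentials, there is a map
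\[
p(t)=p_1+\int_t^{T^*}p_2\ ,\qquad|p_1|\leq C\ ,\quad|p_2|\leq C\ ,
\]
such that $p(t)$ is a subgradient of $N(y(t),\cdot)$ at $\dot y(t)$ for a.e.\ $t$. Since $N(y,\dot y)=1$, this means $p\cdot\dot y=H(y,p)=1$ a.e. The last equality extends to all $t$ by continuity.
\end{proof}

We measure the failure of $p+q$ to be a costate by
\begin{equation}\label{def-g}
\begin{aligned}
g_t(q)&=H(y(t),p(t)+q)-(p(t)+q)\cdot\dot y(t)\\
&=\max_{b\in B(y(t))}\big\{q\cdot(b-\dot y(t))-(1-p(t)\cdot b)\big\}\ .
\end{aligned}
\end{equation}
For a.e.\ $t$, this is a nonnegative convex function of $q$, and $g_t(0)=0$.

\begin{lemma}\label{lem-second}
There are constants $A,c_1>0$ with the following property. Suppose that $\G_\delta\subset\Tu_w$, $0<w\leq c_1$, $0<\tau\leq\kappa\leq c_1\delta/w$ and $[t_0,t_0+2\tau]\subset[0,T^*]$. Then, for one of the two halves $I$ of this interval, there is a vector $q$ such that
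\[
q\perp p(t_0)\ ,\qquad|q|=\kappa\ ,\qquad\int_Ig_t(q)\,dt\leq A\kappa w\ .
\]
\end{lemma}
\begin{proof}
Suppose not. We construct a $\delta$-optimal curve which leaves $\Tu_w$. The constants $C$ in this proof do not depend on $A$ or $c_1$. Let $\Pi$ be the orthogonal projection on $p(t_0)^\perp$.

For a half $I$ and $u_0\in p(t_0)^\perp$, let $k_I(u_0)\in[0,\infty]$ be the minimum of $\int_I(1-p\cdot b)$ over the measurable maps $b(t)\in B(y(t))$ such that $\Pi\int_I(b-\dot y)=u_0$. These maps form a convex and weakly compact subset of $L^2$. So $k_I$ is convex and lower semicontinuous, and the minimum is attained when it is finite. By \eqref{def-g}, the Legendre transform of $k_I$ on $p(t_0)^\perp$ is $g_I=\int_Ig_t\,dt$. By our supposition and by convexity, $g_I(q)\geq Aw|q|$ for $|q|\geq\kappa$. Since $g_I\geq0$, we get, for $|u_0|=Aw$,
\[
k_I(u_0)=\sup_{q\perp p(t_0)}\big(q\cdot u_0-g_I(q)\big)\leq A\kappa w\ .
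\]
Fix such a $u_0$. Let $b$ realize $k_I(u_0)$ on the first half and $k_I(-u_0)$ on the second half, and set $u(t)=\int_{t_0}^t(b-\dot y)$. Then $\max|u|\geq Aw$. Replacing $b$ by a convex combination of $b$ and $\dot y$, we obtain
\[
\max|u|=Aw\ ,\qquad\Pi u(t_0+2\tau)=0\ ,\qquad\int_{t_0}^{t_0+2\tau}(1-p\cdot b)\leq2A\kappa w\ .
\]
We have $(p\cdot u)'=-(1-p\cdot b)+\dot p\cdot u$, with $1-p\cdot b\geq0$. As $\tau\leq\kappa$, it follows that
\begin{equation}\label{pu}
|p(t)\cdot u(t)|\leq CA\kappa w\qquad\text{on }[t_0,t_0+2\tau]\ .
\end{equation}
The same bound holds for $p(t_0)\cdot u(t)$, so $|u(t_0+2\tau)|\leq CA\kappa w$.

Replace $y$ on $[t_0,t_0+2\tau]$ by $y+u$, followed by a segment to $y(t_0+2\tau)$. Since $N(y+u,b)\leq1+CAw$, the cost increases by at most $CA\kappa w\leq CAc_1\delta$. If $CAc_1\leq1$, the new curve lies in $\G_\delta\subset\Tu_w$.

Choose $t$ with $|u(t)|=Aw$, and $t'$ with $|y(t)+u(t)-y(t')|\leq w$. Then
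\[
|t'-t|=|T(y(t'))-T(y(t))|\leq C(A+1)w\ .
\]
Also $p(t)\cdot(y(t')-y(t))=t'-t+O(|t'-t|^2)$. If $(A+1)c_1$ is small, this and \eqref{pu} give $|t'-t|\leq Cw+CA\kappa w$. Thus
\[
Aw\leq w+\uf\,|t'-t|\leq C'w+C'A\kappa w\ ,
\]
where $C'$ is independent of $A$ and $c_1$. Take $A=4C'$. By \eqref{delta-w}, $\kappa\leq Cc_1$, so $C'\kappa\leq1/2$ for $c_1$ small. This is a contradiction.
\end{proof}

We next extend a path of covectors to a function on the tube. The map $\pi(x)=\max(0,T^*-T(x))$ is Lipschitz and $\pi(y(t))=t$. So
\begin{equation}\label{proj}
|x-y(\pi(x))|\leq C\dist(x,\Gamma)\ .
\end{equation}
For a Lipschitz map $q:[0,T^*]\to\R^d$, define
\[
\Lambda_q(x)=G(\pi(x),x)\ ,\qquad G(t,x)=q(t)\cdot(x-y(t))+\int_0^tq\cdot\dot y\ .
\]
The rough term $\dot y$ cancels in $\partial_tG=\dot q(t)\cdot(x-y(t))$. Hence, for $h\leq w$, $x\in\Tu_w$ and $s\in\St$,
\begin{equation}\label{affine}
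|\Lambda_q(x+hs)-\Lambda_q(x)-h\,q(\pi(x))\cdot s|\leq C\operatorname{Lip}(q)\,hw\ .
\end{equation}

\subsection{A Lower Bound on The Error}

\begin{theorem}\label{th-lip}
Suppose that Assumptions (A1) and (G) hold. There are $c,C,w_0>0$ such that, if $h\leq w\leq w_0$, $\delta>0$ and $\Oc\cup\G_\delta\subset\Tu_w$, then
\begin{equation}\label{main-lip}
z^h_\Oc(x_0)-v(x_0)\geq c\,\frac{h\delta}{w^2}-Cw
\end{equation}
for every $x_0\in X^h$ with $|x_0-y(0)|\leq\sqrt d\,h$.
\end{theorem}
\begin{proof}
By \eqref{delta-w}, $h\delta/w^2\leq C$. For $w_0$ small we have $x_0\notin\K$. If $x_0\notin\Oc$, the left-hand side of \eqref{main-lip} is $e^{-T(x_0)}\geq c$. So we assume that $x_0\in X^h_\Oc$.

\textbf{Step 1. Choice of intervals.} By (G), the essential range of $\dot y$ contains a generic vector $\bar b$. Let $c_0,C_0$ be given by Lemma~\ref{lem-stencil}, and let $\eta=1/(128\,C_0)$. The set where $|\dot y-\bar b|<\eta$ has positive measure. So, for some $\tau_0>0$, the closed set
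\[
\mathcal E=\{t\in[0,T^*-\tau_0]\mid|y(t+\sigma)-y(t)-\sigma\bar b|\leq\eta\sigma\ \text{ for }0\leq\sigma\leq\tau_0\}
\]
has positive measure. Set
\[
\kappa=c_2\,\delta/w\ ,\qquad\tau=c_3\,\kappa\ .
\]
Using \eqref{delta-w}, we take $c_2\leq c_1$ so small that $2\kappa\leq\tau_0$, and $H(y(t),p(t)+q)\in[\frac12,2]$ for $|q|\leq\kappa$. The constant $c_3\leq1$ is fixed in Step~2.

Until the last paragraph of the proof, we assume that $\delta\geq C_1w^2$, with $C_1$ large and chosen after $c_3$. Then $w/\tau$, and so $h/\tau$, are as small as we need.

Let $t_1=\min\mathcal E$ and $t_{j+1}=\min(\mathcal E\cap[t_j+2\tau,\infty))$, as long as this set is nonempty. The intervals $[t_j,t_j+2\tau]$, $1\leq j\leq J$, have disjoint interiors and cover $\mathcal E$. Therefore
\begin{equation}\label{count}
c\leq J\tau\leq C\ ,\qquad J\delta\leq Cw\ .
\end{equation}
Lemma~\ref{lem-second} provides a half $I_j$ of the $j$-th interval and a vector $\bar q_j$. Let $t_j^*$ be the midpoint of $I_j$, and $I_j'=[t_j^*-\tau/4,t_j^*+\tau/4]$.

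\textbf{Step 2. Transverse coordinates.} Define
\[
\tilde q_j(t)=\frac{p(t)+\bar q_j}{H(y(t),p(t)+\bar q_j)}-p(t)\ .
\]
Then $H(y,p+\tilde q_j)=1$, $|\tilde q_j|\leq C\kappa$ and $\operatorname{Lip}(\tilde q_j)\leq C$, with $C$ independent of $c_3$. Since $\bar q_j\perp p(t_j)$, we have $|\tilde q_j(t_j)|\geq\kappa/2$. Moreover $\tilde q_j\cdot\dot y=-g_t(\bar q_j)/H(y,p+\bar q_j)$, so $\int_{I_j}|\tilde q_j\cdot\dot y|\leq C\delta$.

Let $m_j$ be the vector given by Lemma~\ref{lem-stencil} for $n=\tilde q_j(t_j)/|\tilde q_j(t_j)|$. By \eqref{stencil1}, we can fix $c_3$ so small that
\begin{equation}\label{transverse}
t\in I_j\ ,\quad s\in\St\ ,\quad m_j\cdot s\neq0\quad\Longrightarrow\quad|\tilde q_j(t)\cdot s|\geq c_0\kappa/4\ .
\end{equation}
Let $\chi_j$ be the piecewise affine function equal to $1$ on $I_j'$ and to $0$ outside $I_j$, with slopes $\pm4/\tau$. Set $q_j=\chi_j\tilde q_j$ and $\Lambda_j=\Lambda_{q_j}$. Then $\operatorname{Lip}(q_j)\leq C+C\kappa/\tau\leq C$. By \eqref{proj}, there is a constant $C_2$ such that $|\Lambda_j|\leq C_2\delta$ on $\Tu_{(R+1)w}$. We shall use the concave function
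\[
\phi(r)=\frac r2-\frac{r^2}{4C_2\delta}\ ,\qquad\text{for which }0\leq\phi'\leq1\text{ on }[-C_2\delta,C_2\delta]\ .
\]

\textbf{Step 3. Longitudinal coordinates.} Define $\Theta_j$ on $\Tu_{(R+1)w}$ as follows. If $\pi(x)\in I_j$, then $\Theta_j(x)$ is the projection of $m_j\cdot(x-y(t_j^*))$ on $[-\tau/8,\tau/8]$. If $\pi(x)$ is before $I_j$, then $\Theta_j(x)=-\tau/8$. If it is after $I_j$, then $\Theta_j(x)=\tau/8$. When $\pi(x)\in I_j$, \eqref{proj} and $t_j\in\mathcal E$ give
\[
|m_j\cdot(x-y(t_j^*))-(\pi(x)-t_j^*)|\leq C_0(Cw+4\eta\tau)\leq\tau/16\ .
\]
So $\Theta_j(x)=\pm\tau/8$ as soon as $\pm(\pi(x)-t_j^*)\geq3\tau/16$.

Fix $x\in\Tu_w$ and $s\in\St$, and write $\Delta W=W(x+hs)-W(x)$ for any function $W$. We have $|\Delta\pi|\leq Ch\leq\tau/16$. If $\Delta\Theta_j\neq0$, it follows that $\pi(x)\in I_j'$, $m_j\cdot s\neq0$ and $|\Delta\Theta_j|\leq Ch$. In that case, \eqref{affine} and \eqref{transverse} give $|\Delta\Lambda_j|\geq c_0\kappa h/8$, because $w/\kappa$ is small. Hence, in all cases,
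\begin{equation}\label{gain}
\mu\,\Delta\Theta_j\leq\frac{(\Delta\Lambda_j)^2}{4C_2\delta}\ ,\qquad\text{where }\mu=c_4\frac{h\delta}{w^2}
\end{equation}
and $c_4>0$ is a small constant.

\textbf{Step 4. The barrier.} On $\Tu_{(R+1)w}$, set
\[
W=T^*-\Lambda_p-\sum_{j=1}^J\phi(\Lambda_j)+\mu\sum_{j=1}^J\Big(\frac\tau8-\Theta_j\Big)\ .
\]
The increments $\Delta\Lambda_j$ and $\Delta\Theta_j$ vanish unless $I_j$ meets the segment between $\pi(x)$ and $\pi(x+hs)$. This happens for at most two indices. In particular $|\Delta W|\leq Ch$. We have the exact expansion
\[
\Delta\phi(\Lambda_j)=\phi'(\Lambda_j(x))\,\Delta\Lambda_j-\frac{(\Delta\Lambda_j)^2}{4C_2\delta}\ .
\]
Together with \eqref{gain} and \eqref{affine}, it gives, for $t=\pi(x)$,
\[
\Delta W\geq-h\,\hat p\cdot s-Chw\ ,\qquad\hat p=p(t)+\sum_j\phi'(\Lambda_j(x))\,q_j(t)\ .
\]
At most one term of the last sum is nonzero. So $\hat p$ is a convex combination of $p(t)$ and of one vector $p(t)+\tilde q_j(t)$, and $H(y(t),\hat p)\leq1$. We average over $s$ with the weights \eqref{interp}, and get
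\[
\Res_W(x,\alpha)\geq\ell(x,\alpha)-\ell(y(t),\alpha)-Cw\geq-Cw\qquad\text{for all }\alpha\in S_1\ .
\]

Since $\Lambda_p=\pi+O(w)$, \eqref{count} shows that $W$ is bounded by a constant, and that
\[
W=T^*-\pi+\mu\sum_j\Big(\frac\tau8-\Theta_j\Big)+O(w)\ .
\]
On $\K$ we have $\pi=T^*$ and $\Theta_j=\tau/8$, so $W\leq Cw$. At $x_0$ we have $\pi\leq Ch$ and $\Theta_j=-\tau/8$, so
\[
W(x_0)\geq T(x_0)+\mu J\tau/4-Cw\geq T(x_0)+c\mu-Cw\ .
\]
As $\mu$ and $w$ are bounded, Lemma~\ref{lem-comp}(i) gives \eqref{main-lip}.

Finally, suppose that $\delta<C_1w^2$. Step~4 with $W=T^*-\Lambda_p$ gives $z^h_\Oc(x_0)-v(x_0)\geq-Cw$. This implies \eqref{main-lip}, since $h\delta/w^2\leq C_1w$.
\end{proof}

\subsection{Application: Stiffness Limits The Restricted Order}

\begin{corollary}\label{cor-stiff}
Suppose that Assumptions (A1) and (G) hold, and that the problem has stiffness $1$. Then, for $h$ small, $h\leq\delta\leq c\sqrt h$, and $x_0$ as in Theorem~\ref{th-lip},
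\[
z^h_{\G_\delta}(x_0)-v(x_0)\geq c\,\frac h\delta\ .
\]
\end{corollary}
\begin{proof}
Take $w=C\delta$ in \eqref{main-lip}. The term $Cw$ is absorbed when $\delta^2/h$ is small.
\end{proof}

\begin{corollary}\label{cor-lip}
Suppose that Assumptions (A1) and (G) hold. If the problem has stiffness $\beta$ and the scheme has restricted order $\gamma$, then
\[
\gamma\,(3\beta-1)\leq1\qquad\text{and}\qquad\theta(\beta,\gamma)\geq\frac{d+2}3\ .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th-lip} with $\delta=Ah^\gamma$, $\Oc=\G_\delta$ and $w=C\delta^\beta\geq h$. We get $h\delta^{1-2\beta}\leq C\delta+C\delta^\beta$, so $h\leq C\delta^{3\beta-1}$. Letting $h\to0$ gives the first inequality.

If $\beta\leq2/3$, then $\theta\geq d-\frac23(d-1)=\frac{d+2}3$. If $\beta\geq2/3$, then $\theta\geq d(3\beta-1)-(d-1)\beta$. This expression increases with $\beta$ and equals $\frac{d+2}3$ at $\beta=2/3$.
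\end{proof}

\section{A Stronger Obstruction Under A Semiconcavity Assumption}\label{sec-sc}

In this section, we add the semiconcavity assumption of \cite{AL24}. For the target, we use the geometric criterion of \cite[Lemma~3.3]{AL24}.

\begin{assumptwo}
There is $M_f$ such that $\ell(x+a,\alpha)+\ell(x-a,\alpha)-2\ell(x,\alpha)\leq M_f|a|^2$ for all $x,a,\alpha$. The target $\K$ is a union of closed balls of a fixed positive radius.
\end{assumptwo}

Under (A1) and (A2), $T$ is locally semiconcave, with linear modulus, in $\R^d\setminus\K$. This is the semiconcavity theorem for exit time problems \cite{CPS00}, \cite[Chapter~8]{CS04}, applied to the dynamics $\dot x=\alpha\in S_1$, which satisfies the Petrov condition, with running cost $\ell$ and no final cost. As in \cite{AL24}, we use Jensen's inequality in the form
\begin{equation}\label{jensen}
\E[g(Y)]\leq g(\E Y)+C\,\E|Y-\E Y|^2\qquad\text{for $g$ semiconcave}\ .
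\end{equation}

We assume (A1), (A2) and (G). We fix $t_0\in(0,T^*)$ such that $\bar b=\dot y(t_0)$ exists and is generic, and we apply Lemma~\ref{lem-stencil} to $\bar b$. We also fix a closed ball $U$, centered at $y(t_0)$ and disjoint from $\K$.

\subsection{Accuracy of The Scheme Implies Flatness of The Minimum Time}

\begin{lemma}\label{lem-flat}
There are $c_5>0$ and $p_0\in\R^d$ such that, if $\varepsilon\geq h+\|z^h-v\|_\infty$ and $\varepsilon$ is small, then
\[
T(y(t_0)+a)\geq T(y(t_0))+p_0\cdot a-C\varepsilon\qquad\text{for }|a|\leq c_5\sqrt h\ .
\]
\end{lemma}
\begin{proof}
Let $p_0$ be a supergradient of $T$ at $y(t_0)$. For $C$ large, the function
\[
\psi(a)=T(y(t_0))+p_0\cdot a+C|a|^2-T(y(t_0)+a)
\]
is convex and nonnegative on $U-y(t_0)$. It suffices to show that $\psi(a)\leq C\varepsilon$ for $|a|\leq c_5\sqrt h$.

Fix a small $\sigma\in(0,t_0)$ such that $|y(t_0)-y(t_0-\sigma)-\sigma\bar b|\leq\sigma/(2C_0)$. Let $k_0=\lceil3\uf\sigma/h\rceil$ and $y_k=y(t_0-\sigma+k\sigma/k_0)$. By convexity, $N(y_k,y_{k+1}-y_k)\leq\sigma/k_0+Ch^2$. So, by \eqref{gauge}, we can write
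\[
y_{k+1}-y_k=h\sum_i\mu_{ki}\alpha_{ki}\ ,\qquad h\sum_i\mu_{ki}\,\ell(y_k,\alpha_{ki})\leq\frac\sigma{k_0}+Ch^2\ .
\]
For $h$ small, this implies $\sum_i\mu_{ki}\leq1/2$.

Start a chain at a node $\xi_0$ nearest to $y_0$. At stage $k<k_0$, it moves by $hs$ with probability $\sum_i\mu_{ki}\lambda_s(\xi_k,\alpha_{ki})$, and otherwise it does not move. Then $\xi_k-y_k$ is a martingale with increments $O(h)$. For $\sigma$ small, the chain stays in the ball concentric with $U$ and of half its radius.

The function $T^h=-\log(1-z^h)$ satisfies $|T^h-T|\leq C\varepsilon$ on $X^h\cap U$. By \eqref{scheme} and the convexity of the exponential, $T^h\leq h\ell(\cdot,\alpha)+Ch^2+\Ic_\alpha[T^h]$ along the chain, for all $\alpha$. Summing, and using \eqref{jensen} for $\ell$, we get
\[
T^h(\xi_0)\leq h\sum_{k,i}\mu_{ki}\,\E\,\ell(\xi_k,\alpha_{ki})+\E\,T^h(\xi_{k_0})+Ch\leq\sigma+\E\,T^h(\xi_{k_0})+Ch\ .
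\]
Let $M=\xi_{k_0}-\E\xi_{k_0}$. Since $T(\xi_0)=T(y(t_0))+\sigma+O(h)$ and $\E\xi_{k_0}=y(t_0)+O(h)$, we deduce that $\E\,\psi(M)\leq C\varepsilon$.

Let $n\in S_1$, and let $m$ be given by Lemma~\ref{lem-stencil}. Each increment of the chain vanishes with conditional probability at least $1/2$. So its conditional variance in the direction $n$ is at least half its conditional second moment. By \eqref{stencil2},
\[
\E(n\cdot M)^2\geq\frac12\sum_k\E\big(n\cdot(\xi_{k+1}-\xi_k)\big)^2\geq ch\;m\cdot(y(t_0)-y_0)\geq ch\ .
\]
By Burkholder's inequality, $\E|M|^4\leq Ch^2$. H\"older's inequality then gives $\E(n\cdot M)_+=\frac12\E|n\cdot M|\geq c\sqrt h$. By the Paley--Zygmund inequality, $\Pro(n\cdot M\geq c_5\sqrt h)\geq c$ for some $c_5>0$, uniformly in $n$.

Let now $|a|\leq c_5\sqrt h$. By convexity, there is $n\in S_1$ such that $\psi(a')\geq\psi(a)$ whenever $n\cdot a'\geq n\cdot a$. Hence $c\,\psi(a)\leq\E\,\psi(M)\leq C\varepsilon$.
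\end{proof}

\subsection{From The Controlled Markov Chain to Near-Optimal Trajectories}
We now remove the noise from the constrained chain, and keep its controls. The resulting path $\bar\xi$ is the one considered in the proof of \cite[Proposition~4.5]{AL24}. Its controls depend on the noise, so \eqref{jensen} does not compare it directly with the chain. We shall compare instead a translate of $\bar\xi$ with the chain, and come back to $\bar\xi$ by means of Lemma~\ref{lem-flat}.

\begin{theorem}\label{th-sc}
Suppose that Assumptions (A1), (A2) and (G) hold. There are $c,c_6,h_0>0$ such that, if $h\leq h_0$, $\delta>0$ and $\Oc\cup\G_\delta\subset\Tu_{c_6\sqrt h}$, then
\begin{equation}\label{main-sc}
h+\|z^h-v\|_\infty+|z^h_\Oc(x)-v(x)|\geq c\,\delta
\end{equation}
for every $x\in X^h$ with $|x-y(t_0)|\leq\sqrt d\,h$.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the left-hand side of \eqref{main-sc}, and $w=c_6\sqrt h$ with $c_6\leq1$. We may assume that $\varepsilon\leq\delta$, so $\varepsilon\leq C\sqrt h$ by \eqref{delta-w}. In particular $x\in X^h_\Oc$ for $h$ small.

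We shall choose a small $r>0$, then $c_6$, then $h_0$. The constants $c,C$ below do not depend on these choices. Fix a point $t_1$ of differentiability of $y$ such that $r/(8\uf)\leq t_1-t_0\leq r/(4\uf)$.

\textbf{Step 1. The stopped chain.} At each node of $X^h_\Oc$, choose a control achieving the infimum in \eqref{scheme} up to $h^2$. Let $(\xi_k,\alpha_k)$ be the associated Markov chain and controls, with $\xi_0=x$. Set
\[
\bar\xi_k=x+h\sum_{j<k}\alpha_j\ ,\qquad M_k=\xi_k-\bar\xi_k\ .
\]
Then $M_k$ is a martingale with increments $O(h)$. Let $\nu$ be the first time $k$ at which one of the following holds:
\[
\text{(a) }T(\xi_k)\leq T(y(t_1))\ ;\quad\text{(b) }\xi_k\notin\Oc\ ;\quad\text{(c) }|M_k|\geq\tfrac14c_5\sqrt h\ ;\quad\text{(d) }k=\lceil r/h\rceil\ .
\]
All the paths below remain within distance $Cr$ of $y(t_0)$, hence in $U$. Set
\[
Z=h\sum_{k<\nu}\ell(\xi_k,\alpha_k)+T(\xi_\nu)-T(x)\ .
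\]
Iterating \eqref{scheme}, and using $1-h\ell\leq e^{-h\ell}$, we get
\[
1-z^h_\Oc(x)\leq\E\Big[e^{-h\sum_{k<\nu}\ell(\xi_k,\alpha_k)}\big(1-z^h_\Oc(\xi_\nu)\big)\Big]+Ch\ .
\]
On $X^h\cap U$ we have $1-z^h_\Oc\leq\mathbf 1_\Oc(1-z^h)\leq\mathbf 1_\Oc e^{-T}+\varepsilon$. Therefore $\E[e^{-Z}\mathbf 1_\Oc(\xi_\nu)]\geq1-C\varepsilon$. For $r$ small, $|Z|\leq1$, so $\frac13\leq e^{-Z}\leq1-Z+Z^2$. This gives
\begin{equation}\label{EZ}
\E Z+\tfrac13\Pro(\xi_\nu\notin\Oc)\leq\E Z^2+C\varepsilon\ .
\end{equation}

\textbf{Step 2. The path $\bar\xi$ is nearly optimal.} For $|a|\leq Cr$, consider the random function
\[
J(a)=h\sum_{k<\nu}\ell(\bar\xi_k+a,\alpha_k)+T(\bar\xi_\nu+a)\ .
\]
It is semiconcave, with a deterministic constant. Following the polygon with vertices $\bar\xi_k+a$ shows that $J(a)\geq T(x+a)-C_3h$ for a constant $C_3$. So the variable $Y=J(0)-T(x)+C_3h$ is nonnegative, and $Y\leq1/8$ for $r$ small.

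We have $\bar\xi_k+M_\nu=\xi_k+(M_\nu-M_k)$. On $\{k<\nu\}$, and given the chain up to time $k$, the vector $M_\nu-M_k$ has mean $0$ and second moment at most $Ch$. So \eqref{jensen} gives
\[
\E J(M_\nu)\leq T(x)+\E Z+Ch\ .
\]
By (c), $|x+2M_\nu-y(t_0)|\leq c_5\sqrt h$. Since $\E M_\nu=0$, Lemma~\ref{lem-flat} gives
\[
\E J(2M_\nu)\geq\E\,T(x+2M_\nu)-Ch\geq T(x)-C\varepsilon\ .
\]
By semiconcavity, $J(0)\leq2J(M_\nu)-J(2M_\nu)+C|M_\nu|^2$. Hence $\E Y\leq2\E Z+C\varepsilon$.

On the other hand, $|Z-Y|\leq C\max_{k\leq\nu}|M_k|+Ch$. By Doob's inequality, $\E Z^2\leq2\E Y^2+Ch\leq\frac14\E Y+Ch$. We insert these two bounds in \eqref{EZ}, and obtain
\begin{equation}\label{small}
\E Y+\E Z^2+\Pro(\xi_\nu\notin\Oc)\leq C\varepsilon\ .
\end{equation}

Let $\mathcal A$ be the event that, at time $\nu$, (a) holds and (b) does not. The probability of (c) is at most $C\,\E|M_\nu|^2/h\leq Cr$. If (d) holds and (a) does not, then $Z\geq r/\uf-(t_1-t_0)-Ch\geq r/(2\uf)$. So \eqref{small} gives
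\begin{equation}\label{PA}
\Pro(\mathcal A^c)\leq Cr+C\varepsilon/r^2\ .
\end{equation}
On $\mathcal A$ we have $\xi_\nu\in\Tu_w$ and $|T(\xi_\nu)-T(y(t_1))|\leq Ch$. By \eqref{proj}, it follows that $|\xi_\nu-y(t_1)|\leq Cw$.

\textbf{Step 3. Skipping and doubling steps.} The martingale $M$ may be degenerate, for instance if the controls are directions of the grid. We therefore add fluctuations. Let $\zeta_k$ be independent uniform signs, independent of the chain, and set
\[
\hat\xi_k=x+h\sum_{j<k}(1+\zeta_j)\alpha_j\ .
\]
Following this polygon, we get
\[
F(\hat\xi_\nu)\leq F(x)-T(x)+h\sum_{k<\nu}(1+\zeta_k)\,\ell(\hat\xi_k,\alpha_k)+T(\hat\xi_\nu)+Ch\ .
\]
Given the whole chain, $\hat\xi_k$ has mean $\bar\xi_k$ and variance at most $Ch$, and it is independent of $\zeta_k$. Also $F(x)\leq Ch$. So \eqref{jensen} and \eqref{small} give $\E F(\hat\xi_\nu)\leq\E Y+Ch\leq C\varepsilon$. For the event $\mathcal B=\mathcal A\cap\{\hat\xi_\nu\in\G_\delta\}$, we deduce from \eqref{PA} that
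\begin{equation}\label{PB}
\Pro(\mathcal B^c)\leq Cr+C\varepsilon/r^2+C\varepsilon/\delta\ .
\end{equation}

\textbf{Step 4. The two endpoints cannot both stay in the tube.} Let $Q=\hat\xi_\nu-\xi_\nu$. This is a stopped martingale, and $\E|Q|^4\leq C(rh)^2$. Choose $n\in S_1$ orthogonal to $\dot y(t_1)$, and let $m$ be given by Lemma~\ref{lem-stencil}. The conditional variance of the $k$-th increment of $n\cdot(\hat\xi-\xi)$ is $h^2(n\cdot\alpha_k)^2$ plus that of $n\cdot(\xi_{k+1}-\xi_k)$. The sum is the conditional second moment of $n\cdot(\xi_{k+1}-\xi_k)$. By \eqref{stencil2},
\begin{equation}\label{Qlow}
\E(n\cdot Q)^2=\E\sum_{k<\nu}\big(n\cdot(\xi_{k+1}-\xi_k)\big)^2\geq ch\,\E\big[\mathbf 1_{\mathcal B}\;m\cdot(\xi_\nu-x)\big]\geq c\,rh\,\Pro(\mathcal B)\ .
\end{equation}
Here we used that $m\cdot(y(t_1)-y(t_0))\geq(t_1-t_0)/2$ for $r$ small, and that $w/r$ is small.

On $\mathcal B$ we have $\hat\xi_\nu\in\Tu_w$. So $Q=y(t')-y(t_1)+O(w)$ for some $t'$, and $|t'-t_1|\leq C(|Q|+w)$. By the choice of $n$, for every $\eta>0$ there is $C_\eta$ such that
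\[
|n\cdot(y(t')-y(t_1))|\leq\eta|t'-t_1|+C_\eta|t'-t_1|^2\ .
\]
Hence $\E[\mathbf 1_{\mathcal B}(n\cdot Q)^2]\leq Cw^2+o(h)$ as $h\to0$ with $r$ fixed, uniformly in $\Oc$ and $\delta$. By the Cauchy--Schwarz inequality, $\E[\mathbf 1_{\mathcal B^c}(n\cdot Q)^2]\leq Crh\,\Pro(\mathcal B^c)^{1/2}$. Combining these bounds with \eqref{Qlow}, \eqref{PB} and $\varepsilon\leq C\sqrt h$, we obtain
\[
c\leq C\,\frac{c_6^2}r+C\Big(r+\frac\varepsilon\delta\Big)^{1/2}+o(1)\ .
\]
We choose $r$, then $c_6$, then $h_0$ small enough, and conclude that $\varepsilon/\delta$ is bounded below by a positive constant.
\end{proof}

\begin{corollary}\label{cor-sc}
Suppose that Assumptions (A1), (A2) and (G) hold. If the problem has stiffness $\beta$ and the scheme has restricted order $\gamma$, then
\[
\beta\gamma\leq\frac12\qquad\text{and}\qquad\theta(\beta,\gamma)\geq\frac{d+1}{2\gamma}\geq\frac{d+1}2\ .
\]
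\end{corollary}
\begin{proof}
Suppose that $\beta\gamma>1/2$. Take $\delta=ch^{1/(2\beta)}$, with $c$ such that $\G_\delta\subset\Tu_{c_6\sqrt h}$. Then $h^\gamma=o(\delta)$, so $\Oc=\G_{Ah^\gamma}$ is contained in $\G_\delta$ for $h$ small. The left-hand side of \eqref{main-sc} is $O(h^\gamma)=o(\delta)$, a contradiction. The bound on $\theta$ follows from \eqref{theta}.
\end{proof}

\section{Sharpness of The Two Bounds}\label{sec-ex}

In this section, $p$ and $q$ denote exponents. We fix any $e\in S_1$. The optimal trajectory will be a segment of direction $-e$, so (G) holds whenever $e$ is generic. Let $P$ be the orthogonal projection on $e^\perp$. We write $\rho=|Px|$ and $n=Px/\rho$, where $n$ is any unit vector of $e^\perp$ if $\rho=0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.

Let $d_D$ be the distance to the disc $D=\{x\in e^\perp\mid|x|\leq2\}$. It is convex, it equals $|e\cdot x|$ where $\rho\leq2$, and its second derivatives are bounded where $d_D\geq1/2$.

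We have $\rho+hn\cdot s\leq|P(x+hs)|\leq\rho+hn\cdot s+h^2|s|^2/(2\rho)$. So, for a function $\phi$ of $\rho$ with Lipschitz derivative,
\begin{equation}\label{taylor}
\begin{gathered}
h^{-1}\big(\Ic_\alpha[\phi]-\phi\big)=\phi'(\rho)\,(n\cdot\alpha+\epsilon_1)+\epsilon_2\ ,\\
0\leq\epsilon_1\leq R^2h/\rho\ ,\qquad|\epsilon_2|\leq R^2h\sup_{|u-\rho|\leq Rh}|\phi''(u)|\ .
\end{gathered}
\end{equation}

\subsection{Lipschitz Speeds With Alternating Shells}
We surround the trajectory by cylindrical shells of two kinds, which alternate at all scales. Shells of the first kind are costly to cross, and produce the stiffness. In a shell of the second kind, small changes of direction are free, so the chain can remain there at almost no cost.

Let $q\in[1,2]$ and $p=2-1/q$. Let $\eta_0:\R\to[0,1]$ be a nonzero smooth function with support in $(4,8)$. Define, for $\rho\geq0$,
\[
\eta(\rho)=\sum_{j\geq2}\eta_0(8^j\rho)\ ,\qquad g(\rho)=\int_0^\rho u^{p-1}\eta(u)\,du\ ,\qquad b(\rho)=\rho^{1/q}\ .
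\]
The function $\eta$ vanishes on each interval $[8^{-j},4\cdot8^{-j}]$ and on $[\frac18,\infty)$. We have $g\leq1/8$ and, for $0<\rho\leq1$,
\begin{equation}\label{prop-g}
c\rho^p\leq g\leq\rho^p\ ,\qquad0\leq g'\leq\rho^{1-1/q}\ ,\qquad|g''|\leq C\rho^{-1/q}\ ,\qquad g'b=\rho\,\eta\ .
\end{equation}
The speed $f=1/\ell$, the target and the source are given by
\begin{equation}\label{ex-lip}
\begin{gathered}
\ell(x,\alpha)=\chi(\rho)\Big(|e\cdot\alpha|+\rho\,\eta(\rho)+\big(|P\alpha|^q-\rho\big)_+\Big)+1-\chi(\rho)\ ,\\
\K=\{x\mid d_D(x)+g(\rho)\leq1\}\ ,\qquad\Ks=\K+3e\ .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem-ex}
The problem \eqref{ex-lip} satisfies (A1). We have $T=(d_D+g-1)_+$, $\Ts(x)=T(x-3e)$ and $T^*=1$. The optimal trajectory is the segment from $2e$ to $e$, and the problem has stiffness $1/p$.
\end{lemma}
\begin{proof}
The function $\rho\,\eta(\rho)$ is Lipschitz, since $|\eta'|\leq C/\rho$. As $q\leq2$, we have $|e\cdot\alpha|+|P\alpha|^q\geq1$, so $\frac12\leq\ell\leq3$. This gives (A1).

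For $\sigma\geq b$, we have $\sigma^q-\rho\geq b^{q-1}(\sigma-b)\geq g'(\rho)(\sigma-b)$. Therefore, with the convention $g'(0)=0$,
\begin{equation}\label{ell-low}
\ell(x,\alpha)\geq|e\cdot\alpha|+g'(\rho)\max\big(|P\alpha|,b(\rho)\big)\ ,
\end{equation}
with equality when $\rho\leq1/4$ and $|P\alpha|\leq b(\rho)$. Moreover $\ell=1$ when $\rho\geq1/2$. So, along a curve of direction $\alpha$, the function $d_D+g$ decreases by at most $\ell$ per unit length. Outside $\K$, equality holds for the control $\alpha^*$ defined by
\begin{equation}\label{opt}
P\alpha^*=-b(\rho)\,n\ \text{ and }\ (e\cdot\alpha^*)(e\cdot x)<0\quad\text{if }\rho\leq\tfrac14\ ,\qquad\alpha^*=-\nabla d_D\quad\text{if }\rho>\tfrac14\ .
\end{equation}
Each of the two regions is invariant under this control. This proves the formula for $T$. The one for $\Ts$ follows, since $\ell$ is even in $\alpha$ and invariant under translations along $e$.

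Now $T+\Ts\geq|e\cdot x|+|e\cdot x-3|+2g-2\geq1+2g$, and $T+\Ts=1$ on the segment. So $T^*=1$ and $F\geq2g$. Also $F\geq\dist(e\cdot x,[1,2])$. The stiffness follows from \eqref{prop-g}.
\end{proof}

As $q$ ranges over $[1,2]$, the stiffness $\beta=1/p$ ranges over $[2/3,1]$. We set
\[
\gamma_*=\frac1{3\beta-1}=\frac{pq}{q+1}\leq1\ .
\]

\begin{theorem}\label{th-ex-lip}
Consider the problem \eqref{ex-lip}, and any interpolation \eqref{interp}. For $h$ small and $Ch^{\gamma_*}\log(1/h)\leq\delta\leq c$,
\[
\|z^h-v\|_\infty+\sup_{X^h\cap\G_{\delta/2}}|z^h_{\G_\delta}-v|\leq Ch^{\gamma_*}\log^2(1/h)\ .
\]
In particular, the scheme has every restricted order $\gamma<1/(3\beta-1)$. The same holds when the source and the target are exchanged.
\end{theorem}
\begin{proof}
\textbf{Step 1. Lower bound.} For a large constant $A$, define $g_-$ by
\[
g_-(0)=0\ ,\qquad g_-'=\big(g'-Ah\rho^{-2/q}\big)_+\ ,
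\]
and set $W=d_D+g_--1$. Then $W\leq0$ on $\K$. By \eqref{prop-g}, $g_-'$ vanishes outside $[\rho_0,\frac18]$, where $\rho_0=(Ah)^{q/(q+1)}\gg h$. Moreover $|g_-''|+g_-'/\rho\leq C\rho^{-1/q}$, with $C$ independent of $A$.

We claim that $\Res_W\geq0$ outside $\K$. If $g_-'$ vanishes within distance $Rh$ of $\rho$, this follows from the convexity of $d_D$ and from $\ell\geq|\nabla d_D\cdot\alpha|$. Otherwise, $g'(u)\geq Ahu^{-2/q}$ for some $u\in[\rho_0,\frac18]$ with $|u-\rho|\leq Rh$. By \eqref{prop-g}, for $A$ large and $h$ small, this implies $g'(\rho)\geq\frac A2h\rho^{-2/q}$. So $(g'-g_-')(\rho)\geq\frac A2h\rho^{-2/q}$. Then \eqref{ell-low} and \eqref{taylor} give
\[
\Res_W\geq(g'-g_-')\,b-Ch\rho^{-1/q}\geq\big(\tfrac A2-C\big)h\rho^{-1/q}\geq0\ .
\]
Finally,
\[
0\leq g-g_-\leq\rho_0^p+Ah\int_{\rho_0}^1u^{-2/q}\,du\leq Ch^{\gamma_*}\log(1/h)\ .
\]
By Lemma~\ref{lem-comp}(i), $z^h_{\G_\delta}\geq z^h\geq v-Ch^{\gamma_*}\log(1/h)$.

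\textbf{Step 2. A feedback which steers towards a free shell.} Let $c_7>0$ be a small constant depending only on $R$. Let $r$ be the smallest number of the form $2\cdot8^{-j}$ such that $c_7r^{1+1/q}\geq16\,h\log(1/h)$. Then $\eta=0$ on $[r/2,2r]$, $r\gg h$, and $r^p\leq Ch^{\gamma_*}\log(1/h)$. Set
\[
b_0=b(r/2)\ ,\qquad\omega=c_7b_0/h\ ,\qquad\text{so that}\quad\omega r\geq8\log(1/h)\ .
\]
Where $\rho\geq r$, we use the control \eqref{opt}. Where $\rho<r$, we use the control such that $P\alpha=b_0n$ and $(e\cdot\alpha)(e\cdot x)<0$. Thus, for $\rho\leq1/4$, the radial component of $\alpha$ points towards $\{\rho=r\}$, and $b_0\leq|P\alpha|\leq1/2$.

Define a function $\Lc\geq0$ of $\rho$ by $\Lc(r)=0$ and
\[
\Lc'(\rho)=4\operatorname{sign}(\rho-r)\,r^{p-1}(1-\rho)_+\min\Big\{h\big(e^{\omega|\rho-r|}-1\big),\ 1,\ (r/\rho)^{2/q}\Big\}\ .
\]
The first term of the minimum exceeds $1$ when $|\rho-r|\geq r/4$. We have $|\Lc'|\leq4$ and $\Lc\leq Cr^p\log(1/h)$. On $[0,\frac12]$, we have $|\Lc''|\leq2\omega(|\Lc'|+4h)$. Since $\omega h\leq c_7$, Gronwall's lemma shows that $|\Lc'|+4h$ changes by a bounded factor over a distance $Rh$. In \eqref{taylor}, the term $\Lc'\epsilon_1$ is nonpositive if $\rho\leq r$, and is at most $R^2h\omega|\Lc'|$ otherwise. So, for $\rho\leq1/4$ and $c_7$ small,
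\begin{equation}\label{lyap}
h^{-1}\big(\Ic_\alpha[\Lc]-\Lc\big)\leq-|P\alpha||\Lc'|+Cc_7b_0\big(|\Lc'|+h\big)\leq-\tfrac12|P\alpha||\Lc'|+Ch\ .
\end{equation}

\textbf{Step 3. Upper bound without constraint.} Set
\[
W_0=d_D+g(\max(\rho,r))-1+2Rh\ ,\qquad W=W_0+\Lc\ .
\]
Then $W\geq0$ within distance $Rh$ of the complement of $\K$, and $W\leq T+Ch^{\gamma_*}\log^2(1/h)$. We check that $\Res_W\leq Ch$ outside $\K$, for the feedback of Step~2. We use \eqref{lyap} in the first three of the following cases.
\begin{itemize}
\item If $\rho\leq r/2$, then $\Res_{W_0}=\rho\eta+(r/2-\rho)\leq r/2$, whereas $\frac12b_0|\Lc'|\geq3r/4$.
\item If $r/2\leq\rho\leq5r/4$, then $\ell=|e\cdot\alpha|$, and $g(\max(\cdot,r))$ is constant near $\rho$. So $\Res_{W_0}=0$.
\item If $5r/4\leq\rho\leq1/4$, equality holds in \eqref{ell-low}. So $\Res_{W_0}\leq Ch\rho^{-1/q}$ by \eqref{taylor} and \eqref{prop-g}. On the other hand, $\frac12b|\Lc'|\geq r^{1+1/q}\rho^{-1/q}$, and $r^{1+1/q}\gg h$.
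\item If $\rho>1/4$, then $\ell=1$ and $\nabla W\cdot\alpha=-1$, because $P\alpha=0$ wherever $\Lc'\neq0$. The second derivatives of $W$ are bounded near $x$, so $\Res_W\leq Ch$.
\end{itemize}
Lemma~\ref{lem-comp}(ii), with $\Oc=\R^d$ and $\Phi=0$, gives the upper bound on $z^h$.

\textbf{Step 4. Upper bound with the constraint.} Let $\Oc=\G_\delta$. For $\delta$ small, the nodes of $\overline X{}^h_\Oc$ satisfy $\rho\leq1/4$ and $0<e\cdot x<3$. At those outside $\K$, Lemma~\ref{lem-ex} gives
\begin{equation}\label{Fex}
F(x)=\max\big(2g(\rho),\ e\cdot x-2+g(\rho)\big)\ .
\end{equation}
Choose $\rho_\delta$ with $g(\rho_\delta)=\delta/3$. By \eqref{prop-g}, $\rho_\delta$ is comparable to $\delta^{1/p}$. If $g(\rho)\leq\delta/4$, then $\delta/12\leq(\rho_\delta-\rho)\rho_\delta^{p-1}$. By the lower bound on $\delta$, the ratio $\delta/r^p$ is large. So
\begin{equation}\label{gap}
\rho_\delta\geq2r\ ,\qquad\text{and}\qquad\rho_\delta-\rho\geq r\ \text{ whenever }g(\rho)\leq\delta/4\ .
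\end{equation}
Define
\[
\Phi=\Phi_1+\Phi_2\ ,\qquad\Phi_1=\exp\big(\omega(\rho-\rho_\delta)\big)\ ,\qquad\Phi_2=\exp\Big(\frac{c_7}h\Big(e\cdot x-2-\frac{2\delta}3\Big)\Big)\ .
\]
By \eqref{Fex}, $\Phi\geq1$ at the nodes of $\overline X{}^h_\Oc$ outside $\Oc\cup\K$.

Let $x\in X^h_\Oc$, and let $\alpha$ be the feedback of Step~2. Since $e\cdot\alpha\leq-1/2$, we have $\Ic_\alpha[\Phi_2]\leq(1-c_7/2+c_7^2R^2)\Phi_2\leq\Phi_2$. If $\rho\geq r$, then \eqref{taylor} gives
\[
\Ic_\alpha[\Phi_1]-\Phi_1\leq h\omega\,\Phi_1\,(-b_0+Ch\omega)\leq0\ .
\]
If $\rho<r$, then $\Ic_\alpha[\Phi_1]\leq C\exp(-\omega r)\leq h^2$ by \eqref{gap}. So Lemma~\ref{lem-comp}(ii) applies to $W$ and $\Phi$. On $\G_{\delta/2}\setminus\K$, we have $g\leq\delta/4$ and $e\cdot x-2\leq\delta/2$. Hence $\Phi\leq\exp(-\omega r)+\exp(-c_7\delta/(6h))\leq2h$ there. This proves the upper bound on $z^h_{\G_\delta}$.

The map $x\mapsto3e-x$ exchanges the source and the target, and preserves the speed. The above argument does not depend on the position of the grid. So it also proves the last assertion.
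\end{proof}

\subsection{Semiconcave Data}
Let now $p\in[1,2]$, and consider
\begin{equation}\label{ex-sc}
\ell(x,\alpha)=\chi(\rho)\big(|e\cdot\alpha|+|P\alpha|^p\big)+1-\chi(\rho)\ ,\qquad\K=\{d_D\leq1\}\ ,\qquad\Ks=\{2e\}\ .
\end{equation}
The function $\ell$ is smooth in $x$, with bounded derivatives. The target is convex, and is a union of unit balls. So (A1) and (A2) hold, and so do the semiconvexity assumptions of \cite{AL24} on $1/f$ and on the distance to $\K$.

\begin{theorem}\label{th-ex-sc}
The problem \eqref{ex-sc} has stiffness $\beta=1/p$. For any interpolation \eqref{interp}, for $h$ small and $C(h\log(1/h))^{p/2}\leq\delta\leq c$,
\[
\|z^h-v\|_\infty+\sup_{X^h\cap\G_{\delta/2}}|z^h_{\G_\delta}-v|\leq Ch\ .
\]
In particular, the scheme has every restricted order $\gamma<1/(2\beta)$.
\end{theorem}
\begin{proof}
We have $\ell\geq1$, with equality for the feedback $\alpha=-\nabla d_D$. So $T=(d_D-1)_+$, and the optimal trajectory is the segment from $2e$ to $e$.

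Each point of $\G_\delta$ is on a curve from $2e$ to $\K$ which, parametrized by arc length, has $\int\ell(x,\alpha)\leq1+2\delta$. Its length is at most $1+2\delta$, and $e\cdot x$ decreases by at least $1$ between its ends. So the curve stays in $\Tu_{C\sqrt\delta}$, where $\chi=1$ for $\delta$ small, and $e\cdot x$ stays in $[1-2\delta,2+2\delta]$. Then $\int|P\alpha|^p\leq2\delta$, and H\"older's inequality gives $\rho\leq C\delta^{1/p}$. This proves the stiffness.

Let $W=d_D-1+Rh$. Outside $\K$, we have $\Res_W\geq0$ by convexity, and $\Res_W\leq Ch$ for the above feedback. So Lemma~\ref{lem-comp} gives $\|z^h-v\|_\infty\leq Ch$. For $\Oc=\G_\delta$, let $\Phi(x)$ be the probability that the chain with this feedback, started at $x$, leaves $X^h_\Oc$ at a node outside $\K$. This function satisfies the conditions of Lemma~\ref{lem-comp}(ii). It remains to show that $\Phi(x)\leq h$ for $x\in\G_{\delta/2}\setminus\K$.

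Up to its exit from $X^h_\Oc$, the chain stays in $\{\rho\leq1/4\}$, and $\xi_k=x-khe+M_k$, where $M_k$ is a martingale with increments $O(h)$. By the Azuma--Hoeffding inequality, with probability at least $1-h$,
\[
|M_k|\leq Ch\sqrt{k\log(1/h)}\qquad\text{for all }k\leq\lceil2/h\rceil\text{ up to the exit}\ .
\]
Assume this event. If $\xi_k\notin\K$, then $T(\xi_k)=T(x)-kh+e\cdot M_k$. So the exit occurs at a time $k\leq\lceil2/h\rceil$. For $u=-e+a\neq0$, we have
\[
|e\cdot u|+|Pu|^p|u|^{1-p}\leq1-e\cdot a+C|a|^p\ ,
\]
as one checks separately for $|a|\leq1/2$ and $|a|\geq1/2$. So the segment from $x$ to $\xi_k$ has cost at most $kh-e\cdot M_k+C|M_k|^p(kh)^{1-p}$. If the exit node $\xi_k$ were outside $\K$, we would get
\[
F(\xi_k)\leq F(x)+C|M_k|^p(kh)^{1-p}\leq\frac\delta2+C(h\log(1/h))^{p/2}\leq\delta\ ,
\]
that is $\xi_k\in X^h_\Oc$, which is absurd. Hence $\Phi(x)\leq h$.
\end{proof}

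Taking $q=2$ in Theorem~\ref{th-ex-lip} and $p=2$ in Theorem~\ref{th-ex-sc}, with $e$ generic, we deduce the following from Corollaries~\ref{cor-lip} and~\ref{cor-sc}.

\begin{corollary}
Fix an interpolation \eqref{interp}. Consider the pairs $(\beta,\gamma)$ such that some problem satisfying (A1) and (G) has stiffness $\beta$ and restricted order $\gamma$. The infimum of $\theta(\beta,\gamma)$ over these pairs is $(d+2)/3$. If (A2) is also required, it is $(d+1)/2$.
\end{corollary}

\begin{remark}
For $q=2$ and $\delta=Ch\log(1/h)$, the restricted scheme for \eqref{ex-lip} has $\widetilde O(h^{-(d+2)/3})$ unknowns and an error $O(h\log^2(1/h))$. This holds in the two directions of travel used in \cite{AGL23}. It is a statement on the solution of \eqref{scheme}. We do not claim that the scheme is causal for this speed.
\end{remark}

\begin{remark}
For \eqref{ex-sc} with $p=1$ and $e$ generic, the error near the starting point is at least $ch/\delta$ for $h\leq\delta\leq c\sqrt h$, by Corollary~\ref{cor-stiff}. It is $O(h)$ for small $\delta\geq C\sqrt{h\log(1/h)}$. So the value $\gamma=1/2$ found in \cite[Remark~5.7]{AL24} cannot be improved under the assumptions made there on the speed and the target. Theorem~5.4 of \cite{AL24} also has assumptions on $\Oc$, such as the semiconvexity of the distance to $\partial\Oc$, which thin tubes do not satisfy. Our negative answer concerns geodesic sets, which are the constraints for which the improved bound was sought.
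\end{remark}

\begin{remark}
Assumption (G) cannot be dropped. Suppose that $e$ is a vector of the canonical basis and that $\lambda_{-e}(x,-e)=1$. Then $M_k=0$ in the proof of Theorem~\ref{th-ex-sc}, and its estimate holds for all small $\delta$. For $p=1$, this gives $\beta=\gamma=1$. In dimension $2$, (G) only excludes trajectories whose velocity is almost everywhere parallel to a vector of the stencil. In higher dimension, it also excludes the other trajectories whose velocity stays in the exceptional hyperplanes, and we leave that case open.
\end{remark}

\end{document}
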